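\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\gt}{\tilde\gamma}
\newcommand{\Gt}{\tilde\Gamma}
\newcommand{\id}{\mathbf{1}}
\newcommand{\rst}{\varrho_{\rm st}}
\newcommand{\Fst}{F_{\rm st}}
\newcommand{\Hst}{H_{\rm st}}
\newcommand{\TT}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Cat}{\operatorname{Cat}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{A short proof of the steady-state spectral law of disordered Lindbladian fermions at large channel number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parfenov and Burmistrov found the large-$m$ distribution of the modular energies of $N$ fermionic levels coupled to $mN$ loss and $mN$ gain channels with complex Gaussian amplitudes. We give a short rigorous proof of their result. The Hamiltonian need only be independent of the channels and have a limiting density of states, which may be unbounded or heavy-tailed. For fixed $m\ge25$ and $N\to\infty$, with probability tending to one, the modular Hamiltonian lies within $100/m$, in operator norm, of a constant plus an explicit Gaussian matrix. One recursion for the moments of that matrix gives the vector Dyson equation, the width of order $m^{-1/2}$ and the bound on the support. All three therefore describe the exact modular energies up to errors $O(1/m)$. The proof needs no perturbation series, Wishart cumulants or resolvent estimates.
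\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

When the Hamiltonian of an open fermionic system is quadratic and its jump operators are linear, the steady state, if unique, is Gaussian~\cite{Prosen}. Without pairing it has the form $\hat\rho\propto\exp(-\hat c^\dagger\Hst\hat c)$. The eigenvalues $\beta_j$ of the modular Hamiltonian $\Hst$ are called modular energies, and they determine the occupations $n_j=1/(1+e^{\beta_j})$ of its eigenvectors, the natural orbitals. Thompson and Kamenev~\cite{TK} proposed a random-matrix model of such a system, with $N$ levels and $M=mN$ channels each of gain and loss.

Parfenov and Burmistrov~\cite{PB} determined the disorder-averaged distribution
\begin{equation}\label{eq:rst}
\rst=\Big\langle\frac1N\sum_{j=1}^N\delta_{\beta_j}\Big\rangle
\end{equation}
of this model at $N\to\infty$ and $m\gg1$. Its shape is given by a vector Dyson equation in which the Hamiltonian appears only through its density of states. Its width scales as $m^{-1/2}$, and its leading-order support obeys a bound independent of the Hamiltonian. Their derivation expands the steady state in powers of $m^{-1/2}$, counts the cumulants of all orders of the bath noise to replace it by a Gaussian, and then applies the cavity method.

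Here we prove these statements by a shorter route, which also controls the errors. In the basis of natural orbitals the Hamiltonian drops out of the diagonal of the stationary equation. This gives the a priori bound that replaces the expansion. Next, the bath noise is a difference of two Wishart matrices. A rotation by $45^\circ$ and a polar decomposition extract from it a matrix that is \emph{exactly} Gaussian, with a remainder of norm $O(1/m)$. What is left is Wigner's count of trees, with weights on the edges.

The paper is organised as follows. Section~\ref{sec:model} defines the model and states the theorem. The two reductions occupy Secs.~\ref{sec:lin} and~\ref{sec:gue}, and the Gaussian problem is solved in Sec.~\ref{sec:dyson}. Section~\ref{sec:finish} completes the proof, and Sec.~\ref{sec:fluct} applies it to number fluctuations. Earlier work is discussed in Sec.~\ref{sec:earlier}, and Sec.~\ref{sec:concl} concludes. Two short verifications are placed in the Appendices.

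\section{Model and the main result}\label{sec:model}

The Hamiltonian is $\hat c^\dagger H_0\hat c$, and the jump operators are $\sum_j\mu_{vj}\hat c_j$ and $\sum_j\tilde\mu_{vj}\hat c_j^\dagger$ with $v=1,\dots,M$. We make the following assumptions.
\begin{enumerate}
\item[(a)] The amplitudes $\mu_{vj}$ and $\tilde\mu_{vj}$ are independent centred circular complex Gaussians, of variances $\gamma/M$ and $\gt/M$. The rates $\gamma,\gt>0$ and the ratio $m=M/N$ are fixed as $N\to\infty$.
\item[(b)] The Hermitian matrix $H_0$, deterministic or random, is independent of $\mu,\tilde\mu$. The empirical distribution $\nu_N$ of its eigenvalues $E_j$ converges weakly, in probability, to a deterministic probability measure $\nu$.
\end{enumerate}
With $\Gamma=\mu^\dagger\mu$ and $\Gt=(\tilde\mu^\dagger\tilde\mu)^{\mathsf T}$, the steady state is determined by the Lyapunov--Sylvester equation~\cite{Prosen,TK}
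\begin{equation}\label{eq:lyap}
i[H_0,\Fst]+\tfrac12\{\Gamma+\Gt,\Fst\}=\Gamma-\Gt,\qquad \Fst=\tanh(\Hst/2).
\end{equation}
We take this as the definition of $\Hst$, and we put $s=\gamma+\gt$ and $\beta_0=\ln(\gamma/\gt)$.

Throughout, $\|\cdot\|$ is the operator norm. The Hamiltonian acts on the noise through the linear map
\begin{equation}\label{eq:Phi}
\Phi(X)=s\int_0^\infty\dd\tau\,e^{-s\tau}\,e^{-iH_0\tau}Xe^{iH_0\tau},\qquad \|\Phi(X)\|\le\|X\|.
\end{equation}
The inequality holds because $\Phi$ is an average of unitary conjugations. In an eigenbasis of $H_0$ the map multiplies $X_{jk}$ by $s/[s+i(E_j-E_k)]$. It is therefore the inverse of $X\mapsto X+\frac is[H_0,X]$.

We also define
\begin{equation}\label{eq:S}
S(E,E')=\frac2m\,\frac{s^2}{(E-E')^2+s^2},\qquad
\TT f(E)=\int S(E,E')f(E')\,\nu(\dd E'),
\end{equation}
together with $u=\TT1$, $u_{\max}=\sup_Eu(E)\le2/m$, and
\begin{equation}\label{eq:Psi}
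\Psi(s)=\frac m2\int u\,\dd\nu=s\int_0^\infty\dd\tau\,e^{-s\tau}\Big|\int e^{-iE\tau}\nu(\dd E)\Big|^2>0 .
\end{equation}
The two forms agree because $s\int_0^\infty e^{-s\tau}\cos(\omega\tau)\,\dd\tau=s^2/(\omega^2+s^2)$.

\begin{theorem}
Assume {\rm(a)} and {\rm(b)}, let $m\ge25$, and put $\epsilon=100/m$.
\begin{enumerate}
\item[(i)] \emph{Gaussian reduction.} There is a GUE matrix $V$, built from $\mu$ and $\tilde\mu$ alone, with $\av{|V_{jk}|^2}=2/M$, such that with probability tending to one
\[
\|\Hst-\beta_0\id-Y\|\le\epsilon,\qquad Y=\Phi(V).
\]
\item[(ii)] \emph{Dyson equation.} For each $\lambda$ with $\Imag\lambda>0$, the equation
\begin{equation}\label{eq:dyson}
g(E,\lambda)=\Big[\lambda-\int S(E,E')\,g(E',\lambda)\,\nu(\dd E')\Big]^{-1},\qquad E\in\mathbb R,
\end{equation}
has exactly one bounded measurable solution with $\Imag g<0$. Moreover
\begin{equation}\label{eq:stieltjes}
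\int g(E,\lambda)\,\nu(\dd E)=\int\frac{\varrho_*(\dd b)}{\lambda-b},
\end{equation}
where $\varrho_*$ is a symmetric probability measure of variance $2\Psi(s)/m$, supported in $I=[-2\sqrt{u_{\max}},2\sqrt{u_{\max}}]$.
\item[(iii)] \emph{Shape.} For every real $b$, all limit points of $\rst\big((-\infty,\beta_0+b]\big)$ as $N\to\infty$ lie between $\varrho_*\big((-\infty,b-\epsilon)\big)$ and $\varrho_*\big((-\infty,b+\epsilon]\big)$.
\item[(iv)] \emph{Centre and width.} The mean $\bar\beta$ and the standard deviation $\sigma_\beta$ of $\rst$ satisfy
\[
\limsup_{N\to\infty}|\bar\beta-\beta_0|\le\epsilon,\qquad
\limsup_{N\to\infty}\big|\sigma_\beta-\sqrt{2\Psi(s)/m}\,\big|\le\epsilon .
\]
\item[(v)] \emph{Confinement.} With probability tending to one, $\max_j|\beta_j-\beta_0|\le2\sqrt{2/m}+\epsilon$.
\end{enumerate}
\end{theorem}

Since $S\propto1/m$, the measure $\varrho_*$ is the dilation by $m^{-1/2}$ of a law that depends only on $\nu$ and $s$. By (iii), this law is the distribution of $\sqrt m\,(\beta-\beta_0)$ when first $N\to\infty$ (along any convergent subsequence) and then $m\to\infty$. This is the main result of Ref.~\cite{PB}. The constants $25$ and $100$ are not optimised.

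Besides Wick's theorem, Weyl's eigenvalue inequality and basic facts on weak convergence, we use only the classical limits of Gaussian matrix norms~\cite{HT,BS}, which hold in probability as $N\to\infty$:
\begin{enumerate}
\item[(G)] For an $M\times N$ matrix with independent centred circular complex Gaussian entries of variance $1/M$ and fixed $M/N=m\ge1$, the largest and smallest singular values tend to $1\pm m^{-1/2}$. The norm of an $N\times N$ GUE matrix with entries of variance $1/N$ tends to $2$.
\end{enumerate}

\section{Linearisation of the Lyapunov--Sylvester equation}\label{sec:lin}

This section is deterministic. Put
\[
p=\gamma/s,\quad q=\gt/s,\qquad A=\Gamma/\gamma,\quad B=\Gt/\gt,\qquad C=pA+qB,\quad X=A-B .
\]
Then $p+q=1$. We take $A$ and $B$ positive definite, as they are almost surely. Substituting $\Fst=(p-q)\id+2pq\,Z$ in Eq.~\eqref{eq:lyap} and using $pA-qB-(p-q)C=2pq\,X$ gives
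\begin{equation}\label{eq:Z}
\frac is[H_0,Z]+\frac12\{C,Z\}=X .
\end{equation}

In an orthonormal eigenbasis of a Hermitian matrix $Z$, with eigenvalues $z_j$, the commutator has zero diagonal. The diagonal of the left-hand side is thus $C_{jj}z_j$. As $C_{jj}>0$, the left-hand side is an injective real-linear map of the Hermitian matrices to themselves. Hence Eq.~\eqref{eq:Z} has a unique Hermitian solution. In its eigenbasis,
\begin{equation}\label{eq:diag}
z_j=\frac{A_{jj}-B_{jj}}{C_{jj}},\qquad \beta_j-\beta_0=\ln A_{jj}-\ln B_{jj}.
\end{equation}
The second formula holds because the eigenvalue of $\Fst$ is $f_j=(pA_{jj}-qB_{jj})/C_{jj}\in(-1,1)$, and $\beta_j=\ln[(1+f_j)/(1-f_j)]$.

Let $\delta=\max(\|A-\id\|,\|B-\id\|)$ and suppose that $\delta<1$. In any orthonormal basis $A_{jj}$ and $B_{jj}$ lie in $[1-\delta,1+\delta]$, so Eq.~\eqref{eq:diag} gives $\|Z\|\le2\delta/(1-\delta)$. By the mean value theorem, $\beta_j-\beta_0=(A_{jj}-B_{jj})/\theta_j$, where $\theta_j$ lies between $A_{jj}$ and $B_{jj}$. So does $C_{jj}$. Since $\Hst$ and $Z$ are diagonal in the same basis,
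\begin{equation}\label{eq:step1}
\|\Hst-\beta_0\id-Z\|=\max_j|A_{jj}-B_{jj}|\,\frac{|C_{jj}-\theta_j|}{C_{jj}\,\theta_j}\le\frac{4\delta^2}{(1-\delta)^2}.
\end{equation}
On the other hand, Eq.~\eqref{eq:Z} can be written as $Z=\Phi\big(X-\frac12\{C-\id,Z\}\big)$. The contraction property \eqref{eq:Phi} then yields
\begin{equation}\label{eq:step2}
\|Z-\Phi(X)\|\le\delta\,\|Z\|\le\frac{2\delta^2}{(1-\delta)^2}.
\end{equation}
Neither bound depends on $H_0$ or on the rates.

\section{The GUE matrix inside the bath noise}\label{sec:gue}

We have $A=a_1^\dagger a_1$ and $B=a_2^\dagger a_2$, where $a_1=\mu/\sqrt\gamma$ and $a_2=\overline{\tilde\mu}/\sqrt{\gt}$ are independent matrices of the kind described in (G). By rotation invariance of the Gaussian law, so are $a_\pm=(a_1\pm a_2)/\sqrt2$. In these variables the noise is bilinear:
\[
X=a_1^\dagger a_1-a_2^\dagger a_2=a_+^\dagger a_-+a_-^\dagger a_+ .
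\]
Take the polar decomposition $a_+=UR$, with $R=(a_+^\dagger a_+)^{1/2}$ and $U$ an $M\times N$ isometry, and set $K=U^\dagger a_-$. The isometry is independent of $a_-$. Hence the $N\times N$ matrix $K$ again has independent circular Gaussian entries of variance $1/M$. It follows that
\begin{equation}\label{eq:coupling}
X=RK+K^\dagger R,\qquad V:=K+K^\dagger,\qquad \|X-V\|\le2\,\|R-\id\|\,\|K\| .
\end{equation}
The matrix $V$ is exactly a GUE matrix with $\av{|V_{jk}|^2}=2/M$, and it is independent of $H_0$.

Combining Eqs.~\eqref{eq:step1}--\eqref{eq:coupling} with the contraction property, we obtain for $Y=\Phi(V)$, whenever $\delta<1$,
\begin{equation}\label{eq:total}
\|\Hst-\beta_0\id-Z\|+\|Z-Y\|\le\frac{6\delta^2}{(1-\delta)^2}+2\,\|R-\id\|\,\|K\| .
\end{equation}
By (G), in probability,
\[
\|R-\id\|\to m^{-1/2},\qquad \|K\|\to2m^{-1/2},\qquad \delta\to2m^{-1/2}+m^{-1}.
\]
For $m\ge25$ the last limit is at most $2.2\,m^{-1/2}\le0.44$. The right-hand side of Eq.~\eqref{eq:total} therefore tends to a number not exceeding $[6\,(2.2/0.56)^2+4]/m<97/m$. This proves (i). Since $\|Y\|\le\|V\|$ and $\|V\|\to2\sqrt{2/m}$, it also proves (v).

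\section{The spectrum of $Y$ and the vector Dyson equation}\label{sec:dyson}

\subsection{Moments}

Fix $H_0$ and work in its eigenbasis; averages in this subsection are over $V$ only. The GUE is unitarily invariant, so the entries of $Y$ are centred and jointly Gaussian, with
\begin{equation}\label{eq:cov}
\av{Y_{jk}Y_{j'k'}}=\frac1N\,S(E_j,E_k)\,\delta_{jk'}\delta_{kj'} .
\end{equation}
Odd moments vanish. To compute $\av{(Y^{2n})_{jj}}$, regard the factors of $Y_{jj_1}Y_{j_1j_2}\cdots Y_{j_{2n-1}j}$ as the sides of a polygon and the indices as its corners. By Eq.~\eqref{eq:cov}, a Wick pairing glues the sides in pairs with opposite orientations. The result is a connected graph, possibly with loops and multiple edges, with $n$ edges and $v\le n+1$ vertices. Its root carries the index $j$. Summing over the indices of the other vertices, the pairing contributes
\begin{equation}\label{eq:graph}
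N^{v-1-n}\int\prod_{\text{edges }xy}S(E_x,E_y)\prod_{x\ne\text{root}}\nu_N(\dd E_x),\qquad E_{\rm root}=E_j .
\end{equation}
The integrand is at most $1$. Up to $O(1/N)$, only the pairings with $v=n+1$ contribute, and these are the ones whose graph is a tree.

For any probability measure $\nu$, let $t_n^\nu(E)$ be the sum over tree pairings of the integral in Eq.~\eqref{eq:graph}, with $\nu$ in place of $\nu_N$ and $E_{\rm root}=E$. We have shown that
\begin{equation}\label{eq:mom}
\av{(Y^{2n})_{jj}}=t_n^{\nu_N}(E_j)+O(1/N),
\end{equation}
where the implied constant depends only on $n$. As $S$ is bounded and continuous, $t_n^\nu(E)$ is continuous in $E$. For the same reason, both $t_n^\nu(E)$ and $\int t_n^\nu\,\dd\nu$ are continuous under weak convergence of $\nu$. From now on we write $t_n=t_n^\nu$.

Consider a tree pairing with $n+1$ edges. The boundary of the polygon is a closed walk that crosses every edge twice. Its first edge separates the tree into a far part, with $k$ edges say, and a root part, with $n-k$ edges. The walk goes round the far part between the two crossings of this edge, and round the root part afterwards. Tree pairings with $n+1$ edges thus correspond bijectively to ordered pairs of tree pairings with $k$ and $n-k$ edges, $0\le k\le n$. The weights factorise, and so
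\begin{equation}\label{eq:rec}
t_0=1,\qquad t_{n+1}=\sum_{k=0}^n t_{n-k}\,\TT t_k .
\end{equation}
In particular $t_1=u$. Comparison with the recursion for the Catalan numbers $\Cat_n$ gives
\begin{equation}\label{eq:cat}
0\le t_n\le\Cat_n\,u_{\max}^n\le(4u_{\max})^n .
\end{equation}

\subsection{The Dyson equation}

We use the method of moments in the following form. If, for every $k$, the $k$-th moments of a sequence of probability measures converge to a limit of modulus at most $r^k$, then the measures converge weakly. The limit is the unique probability measure with the limiting moments, and it is supported in $[-r,r]$.

First average Eq.~\eqref{eq:mom} over $j$ and over $H_0$. By assumption (b) and bounded convergence, $\av{\frac1N\tr Y^{2n}}\to\int t_n\,\dd\nu$. In view of Eq.~\eqref{eq:cat}, the averaged eigenvalue distribution $\varrho_Y$ of $Y$ converges, weakly and in all moments, to a symmetric probability measure $\varrho_*$ on $I$. Its variance is $\int t_1\,\dd\nu=2\Psi(s)/m$.

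Next fix $E\in\mathbb R$, and apply Eq.~\eqref{eq:mom} with $j=1$ to any deterministic lists of levels with $E_1=E$ and $\nu_N\to\nu$. The averaged spectral measure of $Y$ in the first basis vector converges to a symmetric probability measure $\varrho_E$ on $I$, with even moments $t_n(E)$. These moments are continuous in $E$, so $\varrho_E$ is weakly continuous in $E$. Define
\begin{equation}\label{eq:g}
g(E,\lambda)=\int\frac{\varrho_E(\dd b)}{\lambda-b},\qquad\text{so that}\qquad
g(E,\lambda)=\sum_{n\ge0}\frac{t_n(E)}{\lambda^{2n+1}}\quad\text{for }|\lambda|>2\sqrt{u_{\max}} .
\end{equation}
This function is continuous in $E$, analytic in $\lambda\notin I$, and bounded by $1/\operatorname{dist}(\lambda,I)$. It has $\Imag g<0$ when $\Imag\lambda>0$.

For large $|\lambda|$, the recursion \eqref{eq:rec} says precisely that
\[
\lambda g=1+g\,\TT g ,
\]
which is Eq.~\eqref{eq:dyson}. Equation~\eqref{eq:stieltjes} also holds there, since its two sides have the same series. Both identities extend to all $\lambda\notin I$ by analyticity. Together with the uniqueness argument of Appendix~\ref{app:unique}, this proves (ii).

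\subsection{The two limiting shapes}

The limiting laws of Ref.~\cite{PB} can also be read from Eq.~\eqref{eq:rec}. The limits in $s$ below are taken in $\varrho_*$, that is, after the limits in $N$ and $m$.

As $s\to\infty$, the kernel $S$ tends boundedly to $2/m$, so $\int t_n\,\dd\nu\to\Cat_n(2/m)^n$. For every $\nu$, the measure $\varrho_*$ thus tends to the semicircle of radius $2\sqrt{2/m}$.

For $s\to0$, suppose that $\nu$ has a bounded density $\nu(E)$. Then $\TT f=\frac{2\pi s}m\,P_s*(\nu f)$, where the Poisson kernel $P_s(x)=s/[\pi(x^2+s^2)]$ is an approximate identity. The functions $(m/2\pi s)^nt_n$ are bounded uniformly in $s$, and induction in Eq.~\eqref{eq:rec} shows that they tend to $\Cat_n\nu(E)^n$ in $L^1(\nu)$. In units of $\sqrt{2\pi s/m}$, the measure $\varrho_*$ therefore tends to the mixture, with weight $\nu(E)\,\dd E$, of semicircles of variance $\nu(E)$.

\section{Shape and width of $\rst$}\label{sec:finish}

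List the modular energies $\beta_j$ and the eigenvalues $y_j$ of $Y$ in increasing order, and let $\pi_N\to0$ be the probability that the bound in (i) fails. When it holds, Weyl's inequality gives $|\beta_j-\beta_0-y_j|\le\epsilon$ for every $j$. Hence
\[
\varrho_Y\big((-\infty,b-\epsilon)\big)-\pi_N\le\rst\big((-\infty,\beta_0+b]\big)\le\varrho_Y\big((-\infty,b+\epsilon]\big)+\pi_N .
\]
The set on the left is open, the set on the right is closed, and $\varrho_Y\to\varrho_*$ weakly. This proves (iii).

For (iv), regard $\beta=\beta_j$ and $y=y_j$ as random variables, with $j$ uniform and independent of the disorder. Their laws are $\rst$ and $\varrho_Y$. Their fourth moments are bounded in $N$, by Appendix~\ref{app:tail} and Eq.~\eqref{eq:mom} respectively. The Cauchy--Schwarz inequality on the exceptional event then gives
\[
\av{(\beta-\beta_0-y)^2}\le\epsilon^2+O(\pi_N^{1/2}).
\]
The mean and the standard deviation of a random variable are $1$-Lipschitz in the $L^2$ norm. Since $\av y=0$ and $\av{y^2}\to2\Psi(s)/m$, statement (iv) follows, and the theorem is proved.\hfill$\square$

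\section{Number fluctuations}\label{sec:fluct}

In the Gaussian steady state $\operatorname{Var}\hat N=\sum_jn_j(1-n_j)$. The occupations are exactly linear in $Z$, namely $n_j=q-pq\,z_j$. Let $\bar z$ and $\sigma_z$ be the mean and the standard deviation of the $z_j$ in one realisation, and let $\bar n=q-pq\,\bar z$. The relative deficit from the binomial variance is
\[
\delta_N=1-\frac{\operatorname{Var}\hat N}{N\bar n(1-\bar n)}=\frac{pq\,\sigma_z^2}{(1-p\bar z)(1+q\bar z)} .
\]

At fixed $H_0$, the variance of $\frac1N\tr Y^n$ is a sum over the pairings that join two $n$-gons. Each gives a connected graph with $n$ edges, and so contributes at most $N^{-2}N^{n+1}N^{-n}=1/N$. Thus $\frac1N\tr Y\to0$ and $\frac1N\tr Y^2\to2\Psi(s)/m$ in probability.

By Eq.~\eqref{eq:total}, with probability tending to one we then have $|\bar z|\le\epsilon$ and $|\sigma_z-\sqrt{2\Psi(s)/m}|\le\epsilon$. For $m\ge200$ the denominator of $\delta_N$ is at least $1/4$, and we obtain
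\[
\delta_N=\frac{\gamma\gt}{s^2}\Big[\frac{2\Psi(s)}m+O(m^{-3/2})\Big]
\]
with an absolute implied constant. This is the sub-binomial law of Ref.~\cite{PB}.

\section{Relation to earlier work}\label{sec:earlier}

The model is due to Thompson and Kamenev~\cite{TK}. The Dyson equation for it, the width, the support bound, the limiting shapes and the formula for $\delta_N$ are due to Parfenov and Burmistrov~\cite{PB}, whose derivation is the only earlier one we know. They also introduced the contraction \eqref{eq:Phi}. The second identity in Eq.~\eqref{eq:diag} appears in their Sec.~7.1, where it serves to bound the $\beta_j$. Here it is used to control the linearisation.

The two arguments differ at each of their three stages.
\begin{itemize}
\item The expansion in Sec.~3 of Ref.~\cite{PB}, whose remainder is not estimated there, is replaced by inequalities \eqref{eq:step1} and \eqref{eq:step2}.
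\item The cumulant counting of their Appendix~A is replaced by the identity \eqref{eq:coupling}. This is the main simplification. The comparison holds in operator norm, so it passes through $\Phi$ at no cost and controls every eigenvalue.
\item Their cavity argument, in Appendix~C, invokes the concentration and uniqueness theory of Refs.~\cite{AEK1,AEK2}. It is replaced here by the recursion \eqref{eq:rec} and by Appendix~\ref{app:unique}. The width and the support bound come from the same recursion.
\end{itemize}

The ingredients of Eq.~\eqref{eq:coupling} are known separately. In free probability, the link between a difference of free Poisson variables and the commutator or anticommutator of two semicircular variables goes back to Nica and Speicher~\cite{NS}. A rotation that turns a symmetrised Gaussian product into a Wishart difference is used in Ref.~\cite{TMZ}. Reducing a product of rectangular Gaussian matrices to square factors is also standard; see, for example, Ref.~\cite{AS}. We have not found these steps combined into a norm coupling with the GUE. A comparison in total variation is not a substitute: for a real Wishart matrix it requires $M\gg N^3$~\cite{BDER}.

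The method of Sec.~\ref{sec:dyson} is Wigner's~\cite{Wigner}, and we claim no novelty for it. The limit law of Gaussian matrices with a variance profile was obtained by Shlyakhtenko~\cite{Shl}. The weighted-tree recursion and its relation to the Dyson equation appear in the work of Erd\H os and M\"uhlbacher~\cite{EM}, which includes the bound \eqref{eq:cat}, and in that of Zhu~\cite{Zhu}. Uniqueness for the Dyson equation is known in greater generality~\cite{HRS,AEK2}, and Appendix~\ref{app:unique} is a version of the familiar Cauchy--Schwarz argument on imaginary parts. We have included these proofs so that none of these results is needed as an input.

\section{Conclusion}\label{sec:concl}

For Gaussian channels and any independent Hamiltonian with a limiting density of states, at fixed $m\ge25$ and $N\to\infty$, the modular Hamiltonian is $\beta_0\id+\Phi(V)$ up to $O(1/m)$ in norm, with probability tending to one. The universality of the leading-order distribution, its width and its confinement all follow from this fact and one recursion.

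Reference~\cite{PB} contains further results that we have not rederived. The edge expansions, the elliptic-integral formulas and the L\'evy asymptotics are properties of the deterministic equation \eqref{eq:dyson}. The complex spectrum of the effective Hamiltonian, the entropy and the capacity of entanglement are separate calculations.

\appendix

\section{Uniqueness for the Dyson equation}\label{app:unique}

Let $g$ and $h$ be bounded measurable solutions of Eq.~\eqref{eq:dyson} at the same $\lambda$, with $\eta=\Imag\lambda>0$, $x=-\Imag g>0$ and $y=-\Imag h>0$. Put $d=|g-h|$ and $w=\sqrt{xy}$. Subtracting the two equations gives $d\le|gh|\,\TT d$. Their imaginary parts give $x/|g|^2=\eta+\TT x$ and $y/|h|^2=\eta+\TT y$. By the Cauchy--Schwarz inequality,
\[
\frac w{|gh|}=\sqrt{(\eta+\TT x)(\eta+\TT y)}\ge\eta+\TT w ,\qquad\text{and hence}\qquad d\,(\eta+\TT w)\le w\,\TT d .
\]
Integrate against $\nu$. The terms containing $\TT$ cancel because $S$ is symmetric, leaving $\eta\int d\,\dd\nu\le0$. Thus $g=h$ $\nu$-almost everywhere, and then everywhere by Eq.~\eqref{eq:dyson}.

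\section{The fourth moment of the modular energies}\label{app:tail}

For $x>0$ we have $(\ln x)^4\le24\cosh(\ln x)=12(x+1/x)$. In any orthonormal basis, $1/A_{jj}\le(A^{-1})_{jj}$ by the Cauchy--Schwarz inequality. Equation~\eqref{eq:diag} and $(x-y)^4\le8(x^4+y^4)$ therefore give
\[
\sum_j(\beta_j-\beta_0)^4\le96\,\tr\big(A+A^{-1}+B+B^{-1}\big).
\]
In the original basis, $1/(A^{-1})_{jj}$ is the squared distance from the $j$-th column of $a_1$ to the span of the other $N-1$ columns. This is $1/M$ times a Gamma variable of shape $M-N+1$, so $\av{(A^{-1})_{jj}}=M/(M-N)$. Also $\av{A_{jj}}=1$, and the same formulas hold for $B$. The fourth moment of $\rst$ about $\beta_0$ is thus at most $192\,[1+m/(m-1)]$, for every $N$.

\end{document}
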